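# Achieving the Optimal Breakdown Point for Gromov–Wasserstein Alignment via Adapted Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov–Wasserstein (GW) alignment matches two spaces through their pairwise relations, so a local error can move the entire transport plan. We determine how far this propagation can be prevented. Consider all rules that return a plan within $\delta$ of the optimal cost on spaces with at most $n$ points. For small $\delta\ge n^{-0.3}$, the largest fraction of corrupted relations under which such a rule can keep its plan in place is
$$\Theta\big(\delta^3/\log^2 n\big).$$
A randomized rule, Adapted Sampling, attains this level on all bounded inputs, with no generative model and no uniqueness assumption. Under this rule, replacing one point moves the mass of only polylogarithmically many points. Beyond the threshold, every accurate rule can be forced to move almost all of its mass, even by replacing points. Edge noise and node noise therefore have the same worst-case breakdown point. For a deterministic rule, changing one distance suffices. When one space is Euclidean, we obtain a guarantee independent of both size and dimension.

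## 1. Introduction

Shapes, molecules and networks are often known only through the relations among their own points. The GW distance (Mémoli, 2011) compares two such objects by finding the correspondence that distorts these relations least. Given relation matrices $C,D$ and probability vectors $\mu,\nu$, it minimizes
$$f(T)=\sum_{i,j,k,l}(C_{ij}-D_{kl})^2\,T_{ik}T_{jl}\tag{1}$$
over the set $\Pi(\mu,\nu)$ of couplings. In matching applications, the object of interest is the plan $T$.

Cheng et al. (2026) observe that the quadratic coupling lets one corrupted relation disturb the alignment everywhere. They argue that edge noise escapes the methods designed for outlying nodes, and they propose a dual-mask objective, SRGW, to contain it. Their analysis concerns the convergence of a solver and the value of the objective. It leaves the motivating question open:

> Can any accurate method keep local corruption from moving the whole plan, and how much corruption can it withstand?

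For the optimal value this is easy. If the entries lie in $[0,1]$, corrupting an $\varepsilon$ fraction of them changes every $f(T)$ by at most $2\varepsilon$. The plan is harder to control, because $f$ may have many near-minimizers that are far apart.

### Our Contributions

We answer the question up to constant factors. There are two difficulties.

- ***Challenge I: Stable Selection.*** A rule must choose consistently among near-minimizers. The standard analysis of the exponential mechanism (McSherry & Talwar, 2007) over all permutations tolerates only $\varepsilon\approx\delta/(n\log n)$, which is less than one corrupted point. Optimizing over a few anchor matches reduces the number of choices, but the chosen anchors can then be corrupted.
- ***Challenge II: A Matching Obstruction.*** A lower bound must cover randomized rules, unlimited computation and fractional plans. It must also account for both logarithms and all three powers of $\delta$.

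For Challenge I, we draw matches one at a time and keep the conditional marginals of each draw close to $\mu$ and $\nu$. This replaces (1) by a strictly convex problem in which no point has excessive influence. For Challenge II, we build metric spaces whose near-optimal plans form $\exp(\Theta(\delta^{-2}\log^2n))$ almost disjoint clusters. Long cycles of admissible matches let a very small set of points decide among them.

Appendix A discusses earlier work and the origin of the tools.

## 2. Our Formulation: The Breakdown Point of an Alignment

An *input* is $\mathcal X=(C,D,\mu,\nu)$. Each space has at most $n$ points, where $n\ge2$. The weights are positive, and $C,D$ are symmetric with entries in $[0,1]$. The *excess* of a plan $T$ is $f(T)-\min f$. We write $\mathrm{TV}(T,T')=\frac12\|T-T'\|_1$, and logarithms are natural unless marked.

- **Edge noise.** Two inputs with the same weights are at *edge level*
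$$\sum_{i,j}\mu_i\mu_j|C_{ij}-C'_{ij}|+\sum_{k,l}\nu_k\nu_l|D_{kl}-D'_{kl}|.$$
This covers both sparse gross errors and dense small errors.
- **Node noise.** They are at *node level* at most $\varepsilon$ if they differ only in the rows and columns of points of total weight at most $\varepsilon$. Their edge level is then at most $2\varepsilon$.
- **Rules.** A *rule* maps an input and a random seed $\omega$ to a plan $T(\mathcal X,\omega)\in\Pi(\mu,\nu)$. It is *$\delta$-accurate* if its expected excess is at most $\delta$ on every input.
- **Displacement.** The *displacement* of a rule between two inputs is $\mathbb E_\omega\,\mathrm{TV}\big(T(\mathcal X,\omega),T(\mathcal X',\omega)\big)$. The corruption may depend on the data and on the rule, but not on the seed.

For $\gamma\in(0,1)$, the **edge breakdown point** $\varepsilon_{\rm edge}(n,\delta,\gamma)$ is the supremum of those $\varepsilon$ for which some $\delta$-accurate rule has displacement at most $\gamma$ between all inputs at edge level at most $\varepsilon$. The **node breakdown point** $\varepsilon_{\rm node}$ is defined in the same way. Thus $\varepsilon_{\rm edge}\le2\varepsilon_{\rm node}$.

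## 3. The Algorithm: Adapted Sampling

A *match* is a pair $e=(i,k)$. For $e'=(j,l)$, put $L(e,e')=(C_{ij}-D_{kl})^2$. Extend $L$ bilinearly to distributions on matches, so that $f(P)=L(P,P)$. The marginals of $P$ are denoted by $P^1$ and $P^2$.

The parameters are $\delta\in(0,1/2]$, a number of draws $K$, and an information budget $I>0$. Set
$$\eta=\frac{\delta}{KI},\qquad \rho=\frac{2}{K\delta},\qquad F(e_1,\dots,e_K)=\frac{2}{K^2}\sum_{s<t}L(e_s,e_t),$$
$$\Omega(P)=\eta\,\mathrm{KL}(P\,|\,\mu\otimes\nu)+\rho\,\mathrm{KL}(P^1|\mu)+\rho\,\mathrm{KL}(P^2|\nu).$$

---
**Algorithm 1** Adapted Sampling

1. **Backward phase.** Set $\Phi_K=F$. For $t=K,\dots,1$ and every history $h=(e_1,\dots,e_{t-1})$, compute
$$\Phi_{t-1}(h)=\min_P\ \mathbb E_{e\sim P}\,\Phi_t(h,e)+\Omega(P),\tag{2}$$
where $P$ ranges over all distributions on matches. Let $P_h$ be the minimizer.
2. **Sampling phase.** Let $\mathbf P$ be the law of the path $(e_1,\dots,e_K)$ with transitions $P_h$. The seed gives every path $x$ an independent $\mathrm{Exp}(1)$ variable $\omega_x$. Select the path minimizing $\omega_x/\mathbf P(x)$. It has law $\mathbf P$.
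3. **Averaging.** Let $P_t=P_{(e_1,\dots,e_{t-1})}$ along the selected path. Put $\bar P=\frac1K\sum_tP_t$ and $Q=e^{-\delta}\bar P$.
4. **Return** $\displaystyle T=Q+\frac{(\mu-Q^1)\otimes(\nu-Q^2)}{1-e^{-\delta}}$.

---

Lemma 4.5(a) below shows that $T\in\Pi(\mu,\nu)$. The algorithm solves at most $n^{2K}$ entropic transport problems with relaxed marginals. For our parameters this count is $n^{O(\delta^{-2}\log n)}$ in general, as in the approximation scheme of Arora et al. (2002). It is $n^{O(\delta^{-2})}$ for a Euclidean source.

## 4. Theoretical Analysis

### 4.1. Main Theorems

**Theorem 4.1** (Breakdown point). *For every $\gamma\in(0,1)$ there is $c>0$ such that, whenever $n^{-0.3}\le\delta\le c$, both $\varepsilon_{\rm edge}(n,\delta,\gamma)$ and $\varepsilon_{\rm node}(n,\delta,\gamma)$ are $\Theta_\gamma(\delta^3/\log^2n)$.*

This follows from $\varepsilon_{\rm edge}\le2\varepsilon_{\rm node}$ and the next two theorems. A matrix $C$ has *negative type* if $C_{ij}=\|x_i-x_j\|^2$ for points of a Hilbert space. Euclidean distances, their squares, and tree metrics are examples.

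**Theorem 4.2** (Guarantee). *Let $0<\delta\le1/2$. The constants below are absolute.*

1. ***General inputs.*** *There is a $\delta$-accurate rule whose displacement between any two inputs at edge level $\varepsilon$ is*
$$O\Big(\min\Big\{\sqrt{\varepsilon\,\delta^{-3}\log^2n},\ \ \varepsilon\,\delta^{-7}\log^4n\Big\}\Big).$$
2. ***Euclidean sources.*** *There are $c>0$ and a rule with expected excess at most $\delta$ whenever $C$ is within edge level $c\delta$ of a negative-type matrix with entries in $[0,1]$. The matrix $D$ is arbitrary. The displacement between any two inputs at edge level $\varepsilon$ is*
$$O\Big(\min\Big\{\sqrt{\varepsilon\,\delta^{-5}\log(1/\delta)},\ \ \varepsilon\,\delta^{-11}\log^2(1/\delta)\Big\}\Big).$$

**Theorem 4.3** (Impossibility). *For every $\gamma\in(0,1)$ there is $c>0$ with the following property. Let $n^{-0.3}\le\delta\le c$, and take any $\delta$-accurate rule.*

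1. *There are two inputs at node level $O_\gamma(\delta^3/\log^2n)$ with displacement at least $1-\gamma$.*
2. *If the rule is deterministic, there are two inputs that differ in a single distance and have displacement at least $1-\gamma$.*

*All these inputs are metric spaces with uniform weights.*

*Remark* 4.4 (Error propagation). With uniform weights on $n$ points, replacing one point has edge level at most $2/n$. By Theorem 4.2, it moves the mass of only $O(\delta^{-7}\log^4n)$ points in expectation. In contrast, Theorem 4.3(2) applies to exact GW with any deterministic tie-breaking. It also applies to exact SRGW when the two mask budgets sum to at most $\delta$. Such masks lower (1) by at most $\delta$, so the resulting plan is $\delta$-accurate.

### 4.2. Proof of Theorem 4.2

The proofs of all lemmas are in Appendix B.

**Lemma 4.5** (One step). *Let $g$ be a function on matches with $\max g-\min g\le2/K$. Then $\mathbb E_Pg+\Omega(P)$ has a unique minimizer $P$. It has full support, depends smoothly on $g$, and satisfies:*

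*(a) $P^1\le e^\delta\mu$ and $P^2\le e^\delta\nu$;*

*(b) the value at any $\tilde P$ exceeds the minimum by at least $\eta\,\mathrm{KL}(\tilde P|P)$;*

*(c) if $g$ moves with velocity $\dot g$, then $\|\dot P\|_1\le\frac2\eta\big(1+\frac{2\rho}{\eta}\big)\mathbb E_P|\dot g|$.*

Changing one argument of $F$ changes it by at most $2/K$. By (2) and backward induction, the same holds for every $\Phi_t$. Hence Lemma 4.5 applies at every history.

Define the martingales
$$M_t(e)=\sum_{s<t}\big(L(P_s,e)-L(e_s,e)\big).$$

**Lemma 4.6** (Negative type). *Suppose $C$ is within edge level $\delta$ of a negative-type matrix with entries in $[0,1]$. Then $\mathbb E\langle P_t,M_t\rangle=O(\sqrt K+K\delta)$. Moreover, some coupling $T^\circ$ has excess $O(\delta)$ and*
$$\mathrm{KL}(T^\circ|\mu\otimes\nu)\le(\lceil\delta^{-2}\rceil+1)\log(3/\delta).$$

**(1). Accuracy.** For a path law with transitions $\tilde P_t$, let $J=\mathbb E[F+\sum_t\Omega(\tilde P_t)]$. Sum Lemma 4.5(b) along the path. The terms $\Phi_t$ telescope, and the chain rule for relative entropy gives
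$$J(\tilde{\mathbf P})\ge J(\mathbf P)+\eta\,\mathrm{KL}(\tilde{\mathbf P}|\mathbf P).\tag{3}$$
Comparing with $K$ independent draws from any coupling $T^\circ$ yields
$$\mathbb EF\le f(T^\circ)+\frac{\delta}{I}\,\mathrm{KL}(T^\circ|\mu\otimes\nu).$$

For $s<t$ we have $\mathbb EL(e_s,e_t)=\mathbb EL(e_s,P_t)$. Consequently
$$\mathbb Ef(\bar P)\le\frac1K+\frac2{K^2}\sum_{s<t}\mathbb EL(P_s,P_t)=\frac1K+\mathbb EF+\frac2{K^2}\sum_t\mathbb E\langle P_t,M_t\rangle.$$
Also $\mathrm{TV}(T,\bar P)\le\delta$, so $f(T)\le f(\bar P)+2\delta$. Altogether,
$$\mathbb Ef(T)\le f(T^\circ)+\frac\delta I\,\mathrm{KL}(T^\circ|\mu\otimes\nu)+2\delta+\frac1K+\frac2K\max_t\mathbb E\langle P_t,M_t\rangle.\tag{4}$$

**(2). From paths to plans.** Take two inputs at edge level $\varepsilon$, and mark the objects of the second with primes. Let $\Delta=\mathrm{TV}(\mathbf P,\mathbf P')$. Both runs select a given path $x$ with probability
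$$\Big(\sum_y\max\Big\{\frac{\mathbf P(y)}{\mathbf P(x)},\frac{\mathbf P'(y)}{\mathbf P'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{\mathbf P(x),\mathbf P'(x)\}}{1+\Delta}.$$
The selected paths therefore differ with probability at most $2\Delta$. Next,
$$\mathbf P(h)\,|P_h(e)-P'_h(e)|\le|\mathbf P(h,e)-\mathbf P'(h,e)|+|\mathbf P(h)-\mathbf P'(h)|\,P'_h(e).$$
Summing gives $\mathbb E_{\mathbf P}\mathrm{TV}(P_h,P'_h)\le2\Delta$ for histories of each fixed length. Finally, the map $\bar P\mapsto T$ is $3$-Lipschitz in $\ell_1$, because both residual marginals have mass $1-e^{-\delta}$. The displacement is thus at most $2\Delta+3\cdot2\Delta=8\Delta$.

**(3). The square-root bound.** Suppose the transitions of a path law satisfy Lemma 4.5(a). For $s<t$, the source points of $e_s,e_t$ then have joint law at most $e^{2\delta}\mu\otimes\mu\le3\,\mu\otimes\mu$. The same holds for the target points. Since $|L-L'|\le2|C-C'|+2|D-D'|$,
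$$\mathbb E|F-F'|\le6\varepsilon.\tag{5}$$
Using (3), the inequality $J'(\mathbf P')\le J'(\mathbf P)$, and (5), we obtain
$$\eta\,\mathrm{KL}(\mathbf P'|\mathbf P)\le\big[J(\mathbf P')-J'(\mathbf P')\big]+\big[J'(\mathbf P)-J(\mathbf P)\big]\le12\varepsilon.$$
Pinsker's inequality gives $\Delta\le\sqrt{6\varepsilon KI/\delta}$.

**(4). The linear bound.** Interpolate linearly from $L$ to $L'$ in unit time, and run the backward phase on each intermediate kernel. Then $\dot F=F'-F$, and (5) holds throughout. Differentiating the minimum in (2) gives $\dot\Phi_t(h)=\mathbb E[\dot F\mid h]$, so $\mathbb E|\dot\Phi_t|\le6\varepsilon$. By the product rule and Lemma 4.5(c),
$$\|\dot{\mathbf P}\|_1\le\sum_t\mathbb E\|\dot P_t\|_1\le\frac{12K\varepsilon}{\eta}\Big(1+\frac{2\rho}\eta\Big).$$
For $I\ge\log2$, integration gives $\Delta=O(\varepsilon K^2I^2/\delta^3)$.

**(5). Choice of parameters.** For part 1, take $K=\lceil\delta^{-2}\log n\rceil$ and $I=\log n$. Every coupling has mutual information at most $\log n$, so $T^\circ$ may be an optimal plan. Given the past, each increment of $M_t(e)$ lies in an interval of length one. The Azuma–Hoeffding maximal bound over at most $n^2$ matches gives $\mathbb E\max_eM_t(e)\le\sqrt{K\log n}$. By (4), the expected excess is at most $6\delta$.

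For part 2, take $K=\lceil\delta^{-2}\rceil$ and $I=(K+1)\log(3/\delta)$. Lemma 4.6 and (4) give expected excess $O(\delta)$.

In both cases, divide $\delta$ by an absolute constant. Steps (2)–(4) then give the stated displacements. $\square$

## 5. Hard Instances: Proof of Theorem 4.3

Fix $\gamma\in(0,1/20)$. It suffices to prove the theorem with $1-17\gamma$ in place of $1-\gamma$. In this section and its lemmas, constants and the word "large" depend only on $\gamma$. Let $d$ and $\ell$ be large integers, with $\ell$ even, and set
$$m=\ell^2d,\qquad \xi=\gamma^5/72,\qquad d_1=\lfloor\xi^2d/25\rfloor,\qquad N=md\log2,\qquad Z=\sqrt{m(m-1)N}.$$

### 5.1. A Clustered Landscape

An *assignment* is $\sigma\in(\mathbb F_2^d)^m$. Its *message* is the sign array $\big((-1)^{\sigma_{a,j}}\big)_{a\le m,\,j\le d_1}$. The *overlap* of $\sigma$ and $\sigma'$ is the fraction of indices $a$ with $\sigma_a=\sigma'_a$.

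Given $c_{ab}=c_{ba}\in\mathbb F_2$ and $\alpha_{ab}\in\mathbb F_2^d$ for $a\ne b$, define
$$g_{ab}(x,y)=(-1)^{c_{ab}+\alpha_{ab}\cdot x+\alpha_{ba}\cdot y},\qquad H(\sigma)=\frac1Z\sum_{a<b}g_{ab}(\sigma_a,\sigma_b).$$
Call $\sigma$ *good* if $H(\sigma)\ge1-\gamma^3/8$.

**Lemma 5.1** (Landscape). *The coefficients can be chosen so that:*

*(a) $H(\sigma)\le1+\xi$ for every $\sigma$;*

*(b) every sign array is the message of some $\sigma$ with $H(\sigma)\ge1-\xi$;*

*(c) no two good assignments have overlap in $[\gamma,1-\gamma]$.*

Fix such coefficients. By (c), having overlap greater than $1-\gamma$ is an equivalence relation on good assignments. We call its classes *clusters*, and fix a representative $\sigma^{\mathcal K}$ of each cluster $\mathcal K$. Distinct representatives have overlap less than $\gamma$.

**Lemma 5.2** (Product laws). *If $\pi=\bigotimes_a\pi_a$ satisfies $\mathbb E_\pi H\ge1-2\xi$, then $\frac1m\sum_a\pi_a(\sigma_a^{\mathcal K})\ge1-2\gamma$ for some cluster $\mathcal K$.*

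### 5.2. The Metric Spaces

Both spaces have point set $V\sqcup W$ with uniform weights, where
$$V=\{(a,j,p,u):\ a\le m,\ j\le d_1,\ p\in\mathbb Z_\ell,\ u\in\mathbb F_2^d\}.$$
The size of the reference set $W$ is a power of two in $(\gamma|V|/2,\gamma|V|]$. Put $n'=|V|+|W|$ and $w=|W|/n'\in[\gamma/3,\gamma]$.

**Lemma 5.3** (Rigid reference). *There is a symmetric matrix $R$, equal to $\pm1$ on $W\times W$ and zero elsewhere, such that every plan $T$ satisfies*
$$\sum_{i,j,k,l}R_{ij}R_{kl}T_{ik}T_{jl}\le w^2-\frac w{30}\,\mathrm{off}(T),\qquad\text{where }\ \mathrm{off}(T)=w-\sum_{i\in W}T_{ii}.$$

The *type* of $(a,j,p,u)$ is $\tau=(a,j,p)$, and $\tau\pm1$ means $(a,j,p\pm1)$. For each $(a,j)$, the types form a cycle of length $\ell$.

Split $W$ into $W_1,W_2,W_3$ of sizes $|W|/2,|W|/4,|W|/4$. Since $d$ is large, there are at most $|W_1|$ types. Assign them orthogonal vectors $h_\tau\in\{\pm1\}^{W_1}$, taken from the rows of a Hadamard matrix. Set
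$$\lambda=\frac1{28\ell},\qquad\kappa=\frac{2w\lambda\ell}{1-w},\qquad\theta=\frac w{480}.$$

For a message $z$, define symmetric matrices $A,B$ that vanish on $W\times W$. Their rows at $(a,j,p,u)$, of type $\tau$, are as follows.

| Column | $A$ | $B$ |
|---|---|---|
| $(b,\cdot,\cdot,u')$ with $b\ne a$ | $\kappa\,g_{ab}(u,u')$ | $(-1)^{\alpha_{ab}\cdot u+\alpha_{ba}\cdot u'}$ |
| $(a,\cdot,\cdot,u')$ | $0$ | $0$ |
| $r\in W_1$ | $h_\tau(r)$ | $\frac12\big(h_\tau(r)+h_{\tau-1}(r)\big)$ |
| $r\in W_2$ | $\lambda(-1)^{p+u_j}$ | $(-1)^{p+u_j}$ |
| $r\in W_3$ | $\lambda\ell\,z_{aj}\mathbf 1\{p=0\}$ | $(-1)^p$ |

The input $\mathcal X_z$ has zero diagonals and off-diagonal entries
$$C=\tfrac34+\tfrac14(R+\theta A),\qquad D=\tfrac34+\tfrac14(R+\theta B).$$
These entries lie in $[1/2,1]$, so $C$ and $D$ are metrics.

The columns in $W_1$ allow each cycle either to stay or to rotate by one step. Those in $W_2$ tie this choice to one bit of an assignment. Those in $W_3$ let a single type on the cycle prescribe the choice.

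For a cluster $\mathcal K$, let $G_{\mathcal K}$ be the set of matches $\big((a,j,p,u),(a',j',p',v)\big)\in V\times V$ with $u+v=\sigma_a^{\mathcal K}$.

**Lemma 5.4** (Decoding). *There is a constant $c_1\in(0,1)$ such that every plan $T$ with excess at most $c_1/\ell$ on $\mathcal X_z$ satisfies $T(G_{\mathcal K})\ge1-4\gamma$ for some cluster $\mathcal K$. The message of $\sigma^{\mathcal K}$ agrees with $z$ in at least a $1-3\gamma$ fraction of positions.*

### 5.3. Proof of Theorem 4.3

**(1). Parameters.** Take $d=\lfloor0.05\log_2n\rfloor$ and an even $\ell\in[\gamma c_1/(2\delta),\gamma c_1/\delta]$. Both are large when $c$ is small. Moreover $n'\le2\cdot2^d\ell^3d^2\le2n^{0.95}d^2\le n$.

Flipping $z_{aj}$ changes only the rows and columns of the source points of type $(a,j,0)$. Their total weight is at most
$$\varepsilon=\frac1{md_1\ell}=\frac1{\ell^3dd_1}=O\Big(\frac{\delta^3}{\log^2n}\Big).$$

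**(2). Different clusters give distant plans.** For $\mathcal K\ne\mathcal K'$, every plan gives $G_{\mathcal K}\cap G_{\mathcal K'}$ mass at most $\gamma$. Hence the cluster in Lemma 5.4 is determined by the plan alone. If $T$ has cluster $\mathcal K$ and $T'$ has cluster $\mathcal K'\ne\mathcal K$, then $T'(G_{\mathcal K})\le5\gamma$. Thus $\mathrm{TV}(T,T')\ge1-9\gamma$.

**(3). One flip changes the cluster.** By Markov's inequality, the output on $\mathcal X_z$ has excess at most $c_1/\ell$ with probability at least $1-\gamma$. Let $E(z,a,j)$ be the event that this happens and that the message of the cluster's representative agrees with $z$ at $(a,j)$. For every $z$, its probability averaged over $(a,j)$ is at least $1-4\gamma$.

Average over $z$ as well. We find $z,z'$, differing only at some $(a,j)$, with
$$\Pr E(z,a,j)+\Pr E(z',a,j)\ge2-8\gamma.$$
When both events occur, the two clusters differ. The displacement is therefore at least $(1-8\gamma)(1-9\gamma)\ge1-17\gamma$.

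**(4). Deterministic rules.** Here the outputs on $\mathcal X_z$ and $\mathcal X_{z'}$ have different clusters. Pass from the first input to the second by changing one distance at a time. Every intermediate input is metric and within edge level $2\varepsilon$ of $\mathcal X_z$. Its output has excess at most $\delta+8\varepsilon\le c_1/\ell$ on $\mathcal X_z$, and so has a cluster. At some step the cluster changes, and the plan moves by at least $1-9\gamma$. $\square$

## 6. Conclusion

Global error propagation in GW alignment can be prevented on all bounded inputs up to a corruption level of order $\delta^3/\log^2n$, and no further. The limit is the same for edges and for nodes, and reaching it requires randomness hidden from the adversary.

Adapted Sampling establishes what is attainable and is not a practical solver. We also do not claim that the exponents in the linear bounds or in the Euclidean case are optimal. For general inputs, the best constant in a linear bound lies between $\Omega(\delta^{-3}\log^2n)$ and $O(\delta^{-7}\log^4n)$.

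## References

- Altschuler, J., Weed, J., Rigollet, P. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. NeurIPS, 2017.
- Arora, S., Frieze, A., Kaplan, H. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Program.*, 2002.
- Broder, A. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.
- Cai, J.-Y., Fürer, M., Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Chapel, L., Alaya, M., Gasso, G. Partial optimal transport with applications on positive-unlabeled learning. NeurIPS, 2020.
- Cheng, K., Huang, J., Song, J., Zhang, W., Han, B., Ding, H. Achieving structurally robust Gromov-Wasserstein distance via adaptive dual-mask. ICML, 2026.
- Chizat, L., Peyré, G., Schmitzer, B., Vialard, F.-X. Scaling algorithms for unbalanced optimal transport problems. *Math. Comp.*, 2018.
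- Dahan, A., Grohe, M., Neuen, D., Novotný, T. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584, 2026.
- Erdős, P., Rényi, A. Asymmetric graphs. *Acta Math. Acad. Sci. Hungar.*, 1963.
- Fleming, N., Hopkins, M., Yoshida, Y. Sensitivity and locality lower bounds via low-soundness label cover. arXiv:2604.02582, 2026.
- Fleming, N., Yoshida, Y. Sensitivity lower bounds for approximation algorithms. SODA, 2026.
- Frieze, A. On the independence number of random graphs. *Discrete Math.*, 1990.
- Gamarnik, D., Li, Q. Finding a large submatrix of a Gaussian random matrix. *Ann. Statist.*, 2018.
- Gong, X., Nietert, S., Goldfeld, Z. Robust alignment via partial Gromov-Wasserstein distances. Preprint, 2025.
- Kleinberg, J., Tardos, É. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- Kong, L., Li, J., Tang, J., So, A. M.-C. Outlier-robust Gromov-Wasserstein for graph data. NeurIPS, 2023.
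- Kumabe, S., Yoshida, Y. Lipschitz continuous algorithms for graph problems. FOCS, 2023.
- Li, P., Chen, X. Quantitative stability and sample complexity for regularized Gromov-Wasserstein distance. arXiv:2610.14562, 2026.
- McSherry, F., Talwar, K. Mechanism design via differential privacy. FOCS, 2007.
- Mémoli, F. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
- O'Donnell, R., Wright, J., Wu, C., Zhou, Y. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. SODA, 2014.
- Pflug, G., Pichler, A. A distance for multistage stochastic optimization models. *SIAM J. Optim.*, 2012.
- Pichler, A., Weinhardt, M. The nested Sinkhorn divergence to learn the nested distance. *Comput. Manag. Sci.*, 2022.
- Rioux, G., Goldfeld, Z., Kato, K. Entropic Gromov-Wasserstein distances: stability and algorithms. *JMLR*, 2024.
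- Séjourné, T., Vialard, F.-X., Peyré, G. The unbalanced Gromov Wasserstein distance. NeurIPS, 2021.
- Varma, N., Yoshida, Y. Average sensitivity of graph algorithms. SODA, 2021.
- Wang, C., Yoshida, Y. Stability dichotomies for Boolean constraint satisfaction problems. arXiv:2609.32357, 2026.
- Xu, A., Wu, T. Distance-matrix Wasserstein statistics for scalable Gromov–Wasserstein learning. arXiv:2605.14981, 2026.

## A. Related Work

**Robust GW.** Partial, unbalanced and outlier-robust GW relax the marginals (Chapel et al., 2020; Séjourné et al., 2021; Kong et al., 2023), while SRGW masks the two coupling factors. Gong et al. (2025) estimate the GW value under contamination of the points. Rioux et al. (2024) and Li & Chen (2026) study the stability of regularized GW. We know of no earlier result that bounds the movement of a near-optimal plan on arbitrary inputs at an inverse-polylogarithmic corruption level, or that gives a matching limit.

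**Sensitivity of algorithms.** Our displacement follows the notions of Varma & Yoshida (2021) and Kumabe & Yoshida (2023). The closest lower bounds concern constraint satisfaction and covering problems (Fleming & Yoshida, 2026; Fleming et al., 2026; Wang & Yoshida, 2026).

**Tools for the guarantee.** Estimating a dense quadratic objective from $O(\delta^{-2}\log n)$ matches is due to Arora et al. (2002). Dahan et al. (2026) reduce the running time under bounded VC dimension, and Xu & Wu (2026) approximate GW by transporting sampled distance matrices. Recursion (2) is a form of nested transport (Pflug & Pichler, 2012), with entropic regularization (Pichler & Weinhardt, 2022) and relaxed marginals (Chizat et al., 2018). The shared seed is correlated sampling (Broder, 1997; Kleinberg & Tardos, 2002). The final correction follows Altschuler et al. (2017).

**Tools for the obstruction.** Lemma 5.1(c) is an overlap-gap calculation of the kind in Gamarnik & Li (2018). Part (b) combines a second moment with concentration, as in Frieze (1990). Encoding parity constraints by translations goes back to Cai et al. (1992). Lemma 5.3 adapts the robust asymmetry of random graphs (Erdős & Rényi, 1963; O'Donnell et al., 2014).

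## B. Missing Proofs

*Proof of Lemma 4.5.* The objective is strictly convex. Since $x\log x$ has derivative $-\infty$ at zero, the minimizer has full support. The Hessian there is positive definite, so the implicit function theorem gives smoothness.

Let $p,p^1,p^2$ be the densities of $P,P^1,P^2$ with respect to $\mu\otimes\nu,\mu,\nu$. Stationarity reads
$$g(i,k)+\eta\log p(i,k)+\rho\log p^1(i)+\rho\log p^2(k)=\text{const}.\tag{6}$$

(a) Solving for $p$ and averaging over $k$ gives
$$p^1(i)^{1+\rho/\eta}\ \propto\ \sum_k\nu_k\,e^{-g(i,k)/\eta}\,p^2(k)^{-\rho/\eta}.$$
Hence $p^1(i)/p^1(i')\le\exp\big(2/(K(\eta+\rho))\big)\le e^\delta$. As $p^1$ has mean one, $p^1\le e^\delta$. The same argument applies to $p^2$.

(b) By (6), the gap equals $\eta\,\mathrm{KL}(\tilde P|P)+\rho\,\mathrm{KL}(\tilde P^1|P^1)+\rho\,\mathrm{KL}(\tilde P^2|P^2)$.

(c) Put $\varphi=\dot p/p$, $\varphi^1=\mathbb E_P[\varphi\mid i]$, $\varphi^2=\mathbb E_P[\varphi\mid k]$ and $g_0=\dot g-\mathbb E_P\dot g$. Differentiating (6) gives
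$$g_0+\eta\varphi+\rho(\varphi^1+\varphi^2)=0.$$
Let $\|\cdot\|$ be the norm of $L^1(P)$. Conditioning on $i$ gives $(\eta+\rho)\|\varphi^1\|\le\|g_0\|+\rho\|\varphi^2\|$. Adding the symmetric inequality yields $\eta(\|\varphi^1\|+\|\varphi^2\|)\le2\|g_0\|$. Therefore $\eta\|\varphi\|\le(1+2\rho/\eta)\|g_0\|$. Finally, $\|\dot P\|_1=\|\varphi\|$ and $\|g_0\|\le2\mathbb E_P|\dot g|$. $\square$

*Proof of Lemma 4.6.* Replacing $C$ in $L$ by the nearby negative-type matrix changes every $f(T)$ by at most $2\delta$. With the path law held fixed, it changes $\mathbb E\langle P_t,M_t\rangle$ by at most $12K\delta$, by the argument for (5). Below we use only that the transitions satisfy Lemma 4.5(a). We may thus assume $C_{ij}=\|x_i-x_j\|^2$. After centering under $\mu$, we have $\|x_i\|\le1$.

Write $C_{ij}=\langle\phi_j,\psi_i\rangle$, where
$$\phi_j=(\|x_j\|^2,\,1,\,-\sqrt2x_j),\qquad\psi_i=(1,\,\|x_i\|^2,\,\sqrt2x_i).$$
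Both vectors have norm at most $2$. Expanding the square in $L$ gives
$$|M_t(i,k)|\le|X(i)|+|Y(k)|+4\|U(k)\|.$$
Here $X(i),Y(k),U(k)$ are the sums over $s<t$ of the conditionally centered variables $C_{i_si}^2$, $D_{k_sk}^2$ and $D_{k_sk}\phi_{i_s}$, where $e_s=(i_s,k_s)$. Their second moments are at most $K$, $K$ and $4K$. The marginals of $P_t$ are at most $2\mu$ and $2\nu$, so $\mathbb E\langle P_t,M_t\rangle\le20\sqrt K$.

For the second claim, project the $x_i$ onto their top $r=\lceil\delta^{-2}\rceil$ principal directions. The covariance has trace at most one. The residuals therefore satisfy $\mathbb E_{\mu\otimes\mu}\langle x_i^\perp,x_j^\perp\rangle^2\le1/r$. Round each projection to a $\delta$-net of the unit ball, and round each $\|x_i\|^2$ to within $\delta$. This partitions the source into at most $(3/\delta)^{r+1}$ cells. It also shows that $C$ is within edge level $8\delta$ of a matrix $\hat C$ that is constant on pairs of cells, which we may clip to $[0,1]$.

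Take an optimal plan, and resample its source point within its cell according to $\mu$. The resulting coupling $T^\circ$ has the same cost for $\hat C$, so its excess is at most $32\delta$. Its mutual information is at most the logarithm of the number of cells. $\square$

*Proof of Lemma 5.1.* Choose the coefficients uniformly and independently. The functions $g_{ab}$, $a<b$, are independent. The values of one such function at two distinct arguments are independent uniform signs. Two assignments of overlap $q$ give the same argument to $\binom{qm}2\le q^2\binom m2$ of these functions. For $y\ge0$, Hoeffding's inequality gives
$$\Pr[H(\sigma)\ge y]\le e^{-y^2N},\qquad\Pr[H(\sigma)+H(\sigma')\ge2y]\le e^{-2y^2N/(1+q^2)}.\tag{7}$$
We will also use the identity
$$(2-q)(1+q^2)=2-q(1-q)^2.\tag{8}$$

(a) There are $e^N$ assignments, so (a) fails with probability at most $e^{-2\xi N}$.

(c) For a given agreement set of size $qm$, there are at most $e^{(2-q)N}$ pairs. Take $y=1-\gamma^3/8$ and $q\in[\gamma,1-\gamma]$. By (8), $2-q-2y^2/(1+q^2)\le-\gamma^3/4$. Thus (c) fails with probability at most $2^me^{-\gamma^3N/4}$.

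(b) Put $\beta=d_1/d\in[\xi^2/50,\xi^2/25]$ and $y=\sqrt{1-\beta}$. Fix a message. It belongs to exactly $e^{y^2N}$ assignments. Let $X$ count those with $H\ge y$, and let $Y$ be the maximum of $H$ over all of them.

A sum of $k$ uniform signs takes an attainable value $xk$, with $|x|\le1/2$, with probability at least $e^{-k(x^2/2+x^4)}/(k+1)$. Apply this with $k=\binom m2$ and the least attainable $xk\ge yZ$. Then $x=O(1/\ell)$, and
$$\Pr[H(\sigma)\ge y]\ge\exp\big(-y^2N-O(N/\ell^2+\log m)\big)\ge e^{-(y^2+\beta)N}$$
for large $\ell$. So $\mathbb EX\ge e^{-\beta N}$.

Each agreement set accounts for at most $e^{(2-q)y^2N}$ pairs with the fixed message. By (7) and (8), it contributes at most one to $\mathbb EX^2$. Hence $\mathbb EX^2\le2^m\le e^{\beta N}$, and
$$\Pr[Y\ge y]\ge(\mathbb EX)^2/\mathbb EX^2\ge e^{-3\beta N}.$$

Changing one $g_{ab}$ changes $Y$ by at most $2/Z$. By McDiarmid's inequality, each tail of $Y-\mathbb EY$ beyond $s$ has probability at most $e^{-s^2N}$. It follows that $\mathbb EY\ge y-\sqrt{3\beta}$. Except with probability $e^{-2\beta N}$,
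$$Y\ge y-\sqrt{3\beta}-\sqrt{2\beta}\ge1-5\sqrt\beta\ge1-\xi.$$
There are $e^{\beta N}$ messages, so (b) fails with probability at most $e^{-\beta N}$.

For large $d$, the three failure probabilities sum to less than one. $\square$

*Proof of Lemma 5.2.* The nonnegative variable $1+\xi-H$ has mean at most $3\xi$. A sample from $\pi$ therefore fails to be good with probability at most $24\xi/\gamma^3=\gamma^2/3$.

Take two independent samples. Transform the first into the second in $\lceil2/\gamma\rceil$ steps, each replacing a fixed set of fewer than $\gamma m$ coordinates. There are at most $3/\gamma$ assignments along the way, and each has law $\pi$. With probability at least $1-\gamma$, all are good, and then all lie in one cluster.

Thus $\sum_{\mathcal K}\pi(\mathcal K)^2\ge1-\gamma$, and some cluster has probability at least $1-\gamma$. The expected overlap with its representative is at least $(1-\gamma)^2$. $\square$

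*Proof of Lemma 5.3.* Let $k=|W|$, and choose the entries of $R$ on unordered pairs from $W$, including the diagonal, as independent signs. Let $\pi_1,\pi_2$ be permutations of all $n'$ points that move $t_1,t_2$ points of $W$. We claim that, with positive probability, all such pairs satisfy
$$\sum_{i,j\in W}R_{ij}R_{\pi_1(i)\pi_2(j)}\le k^2-\frac{(t_1+t_2)k}{60}.\tag{9}$$

By symmetry assume $t=t_1\ge t_2$. The case $t=0$ is trivial. At least $t(k-1)$ terms have $\pi_1(i)\notin\{i,j\}$. Each of them is identically zero or a product of two distinct signs. Every sign occurs in at most four terms, so we can select at least $t(k-1)/7$ of them with no sign in common. By Hoeffding's inequality, at least a quarter of the selected terms are nonpositive, except with probability $e^{-t(k-1)/56}$. This implies (9) when $k\ge15$.

The sum depends only on the moved points of $W$ and their images, with all images outside $W$ treated as one. There are at most $(k+1)^{4t}$ possibilities. Since $k$ is large, a union bound over these and over $t\ge1$ proves the claim.

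By Birkhoff's theorem, $n'T$ is an average of permutation matrices. They move $n'\,\mathrm{off}(T)$ points of $W$ on average. Average (9) over two independent such permutations and divide by $n'^2$. $\square$

*Proof of Lemma 5.4.*

**(1). Fixing the reference.** Let
$$\Gamma(T)=\sum_{i,j,k,l}(R+\theta A)_{ij}(R+\theta B)_{kl}T_{ik}T_{jl}.$$
The terms with $i=j$ or $k=l$ have total weight at most $2/n'$. Hence $f$ is within $2/n'$ of a constant minus $\Gamma/8$. Since $n'\ge2^d\ell$ and $d$ is large,
$$\Delta:=\max\Gamma-\Gamma(T)\le16c_1/\ell.$$

Delete the off-diagonal mass of $T$ in the rows and columns of $W$. Restore the diagonal on $W$, and complete the plan within $V\times V$. The result $T'$ is the identity on $W$ plus $(1-w)S$, where $S$ couples the uniform laws on $V$. Also $\mathrm{TV}(T,T')\le2\,\mathrm{off}(T)$.

The kernel of $\Gamma$ differs from $R_{ij}R_{kl}$ by at most $\theta$. Lemma 5.3 therefore gives
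$$\Gamma(T')-\Gamma(T)\ge\Big(\frac w{30}-8\theta\Big)\mathrm{off}(T)=\frac w{60}\,\mathrm{off}(T).$$
So $T'$ is also within $\Delta$ of the maximum, and $\mathrm{TV}(T,T')\le120\Delta/w\le\gamma$ for small $c_1$.

**(2). The reduced objective.** Draw $\big((a,j,p,u),(a',j',p',v)\big)$ from $S$, with types $\tau,\tau'$. Call the match *legal* if $\tau'\in\{\tau,\tau+1\}$, and let $o$ be the probability that it is illegal. Put $x=u+v$ and $\chi=(-1)^{p+p'}$. The table gives $\Gamma(T')=w^2+2w(1-w)\theta^2\,\Psi(S)$, where
$$\Psi(S)=\frac{1-o}4+\frac\lambda4\,\mathbb E\big[\chi(-1)^{u_j+v_{j'}}\big]+\frac{\lambda\ell}4\,\mathbb E\big[\chi z_{aj}\mathbf 1\{p=0\}\big]+\frac{\lambda\ell}\kappa\,\mathbb E_{S\otimes S}[AB].$$
In the last term, $A$ is evaluated at the two source points and $B$ at the two target points. For small $c_1$, we have $\Psi(S)\ge\max\Psi-\lambda\xi$.

The first expectation in $\Psi$ is at most $\mathbb E[\chi(-1)^{x_j}]+2o$.

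For the last expectation, let $\pi_a$ be the law of $x$ given $a$, and let $\pi=\bigotimes_a\pi_a$. Two legal matches from blocks $a\ne b$ have $AB=\kappa\,g_{ab}(x,x')$. Hence
$$\frac1\kappa\,\mathbb E_{S\otimes S}[AB]\le\frac\zeta\ell\,\mathbb E_\pi H+4o,\qquad\text{where }\ \zeta=\frac{2Z\ell}{m^2}\in[1,2].$$

**(3). Conservation along a cycle.** Fix $(a,j)$, and rescale so that each type has mass one. Let $y_p$ be the mass sent from position $p$ to position $p+1$ of this cycle. Let $o_p$ be the illegal mass leaving source position $p$, and $o'_p$ the illegal mass entering target position $p$. The marginal constraints give
$$y_p-y_{p-1}=o'_p-o_p.$$
The mean $\chi_p=\mathbb E[\chi\mid a,j,p]$ lies in $[1-2y_p-2o_p,\ 1-2y_p]$. Thus $|\chi_p-\chi_0|\le4\sum_q(o_q+o'_q)$. The average of this bound over $(a,j)$ is $8\ell o$. Consequently
$$\ell\,\mathbb E\big[\chi z_{aj}\mathbf 1\{p=0\}\big]\le\mathbb E[\chi z_{aj}]+8\ell o.$$

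**(4). Comparison.** Let $s=\Pr[(-1)^{x_j}=z_{aj}]$. Then $\mathbb E\big[\chi\big((-1)^{x_j}+z_{aj}\big)\big]\le2s$. On substituting the preceding bounds, the coefficient of $o$ is $-\frac14+\frac\lambda2+6\lambda\ell\le0$. Therefore
$$\Psi(S)\le\frac14+\frac{\lambda s}2+\lambda\zeta\,\mathbb E_\pi H.$$

Take $\sigma$ with message $z$ from Lemma 5.1(b). Send $(a,j,p,u)$ to $(a,j,p,u+\sigma_a)$ if $z_{aj}=1$, and to $(a,j,p+1,u+\sigma_a)$ otherwise. This permutation has $\Psi\ge\frac14+\frac\lambda2+\lambda\zeta(1-\xi)$. It follows that
$$\tfrac12(1-s)+\zeta\,(1-\xi-\mathbb E_\pi H)\le\xi.$$
Hence $\mathbb E_\pi H\ge1-2\xi$. By Lemma 5.1(a), also $s\ge1-10\xi\ge1-\gamma$.

Lemma 5.2 now gives a cluster with $S(G_{\mathcal K})\ge1-2\gamma$. Thus $T(G_{\mathcal K})\ge(1-w)(1-2\gamma)-\gamma\ge1-4\gamma$. With probability at least $1-3\gamma$ under $S$, both $x=\sigma_a^{\mathcal K}$ and $(-1)^{x_j}=z_{aj}$ hold. Since $(a,j)$ is uniform, the message of $\sigma^{\mathcal K}$ agrees with $z$ in at least that fraction of positions. $\square$
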